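# A comparison principle for linearly solvable mean field games and Hölder equilibria without controllability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-horizon linearly solvable mean field games, in which the dynamics are control-affine, the control cost is quadratic, and the noise is matched to the control. The coupling is local, nondecreasing, locally Lipschitz and of bounded oscillation in the state, with arbitrary growth in the density. We prove a comparison principle for the forward-backward system. For smooth coefficients with bounded derivatives, a bounded input matrix and bounded Lipschitz data, it yields a unique equilibrium, whose value function and density are bounded and Hölder continuous. No ellipticity, bracket condition or controllability is assumed. Hölder continuity is the best possible conclusion: for a cellular flow of large amplitude $A$ with one input and analytic data, the optimal exponent is of order $1/A$. On the torus, an explicit monotone scheme converges in the maximum norm, algebraically in the mesh and geometrically in the iteration number. Finally, among smooth state-independent Hamiltonians with positive definite Hessian and constant nondegenerate diffusion in dimension at least two, only the linearly solvable ones preserve the order of terminal costs.

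## 1. Introduction

A mean field game (MFG) couples a backward Hamilton–Jacobi–Bellman equation for a value function with a forward Fokker–Planck equation for a density [1]. Inoue, Ito, Kashiwabara, Saito and Yoshida [2] considered games with dynamics $\mathrm dX=(f(X)+Ba)\,\mathrm dt+\sigma\,\mathrm dW$ in which the noise is matched to the control, as in [3, 4]. The Cole–Hopf transformation turns these *linearly solvable MFGs* (LS-MFGs) into two advection-diffusion-reaction equations. The drift $f$ was included to model systems whose state cannot be steered directly. The convergence proof in [2] is one-dimensional, requires a smoothing coupling, and is not uniform in the iteration number. The experiments there use local congestion costs, whose analysis was left open.

With nondegenerate noise, much is known about local couplings. Classical solutions for the quadratic Hamiltonian were obtained in [5]. Nakamura and Saito [6, 7] included a drift and proved well-posedness and error estimates for bounded couplings, with discretization constants that depend on the iteration number.

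The case of fewer inputs than states is harder, because the diffusion degenerates, the Hamiltonian is not coercive, and a local coupling does not smooth. The variational theory of [8] allows degenerate diffusion, but it needs a coercive Hamiltonian and gives weak solutions. For control of the acceleration, weak and renormalized solutions were constructed in [9, 10, 11]. References [12, 13] assume Hörmander's condition. To our knowledge, continuous equilibria for local couplings have not been obtained for general control-affine dynamics.

We use the order structure of LS-MFGs in place of any smoothing effect. Our contributions are the following.

1. LS-MFGs with a nondecreasing local coupling satisfy a comparison principle (Theorem 3.1). Within a class of translation-invariant games with nondegenerate noise in dimension at least two, order preservation characterizes linear solvability (Theorem 3.2).

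2. Under Assumptions 2.1 and 2.2, which impose no rank or bracket condition, the game has a unique equilibrium, and it is bounded and Hölder continuous (Theorem 3.3). For a smooth coupling, it is smooth wherever the parabolic Hörmander condition holds.

3. The Hölder exponent can be arbitrarily small, even for analytic data and a linear increasing coupling. The dependence of our exponent on the Lipschitz constant of the drift is sharp in order (Theorem 3.4).

4. On the torus, an explicit scheme converges in the maximum norm without any regularity assumption on the solution. Its constants are independent of both the mesh and the iteration number (Theorem 3.5).

The closest earlier idea is due to Guéant [14]. For the Laplacian and a bounded coupling, he showed that each transformed equation reverses order in the other unknown. This gave a monotone iteration that converges almost everywhere and in $L^2$. We use his iteration and show that it contracts Thompson's metric [15], with a factor that requires no mixing. This resembles the Hilbert-metric approach to Schrödinger systems [16], which however needs a strictly positive kernel. For first-order games, maximum principles come from Lions's elliptic reformulation (see [17]). The loss of regularity in Theorem 3.4 is analogous to the finite smoothness of degenerate elliptic boundary value problems [18].

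Section 2 reviews the model, Section 3 states the results, and Section 4 proves the general theorems. Section 5 analyzes the cellular flow and Section 6 concludes. Theorem 3.2 is proved in the Appendix.

**Notation.** The circle $\mathbb T=\mathbb R/2\pi\mathbb Z$ carries normalized Lebesgue measure. We set $\Omega=\mathbb T^{n_1}\times\mathbb R^{n_2}$, $n=n_1+n_2$ and $\Omega_T=\Omega\times[0,T]$. We write $C_b$ for bounded continuous functions, $\phi(t)=\phi(\cdot,t)$, and $\|\phi\|_{\rm Lip}=\|\phi\|_\infty+\operatorname{Lip}\phi$. For functions on $\Omega_T$, this norm is taken in $x$, uniformly in $t$. For nonnegative functions, Thompson's metric is
$$\mathbf d(\phi,\phi')=\inf\{\delta\ge0:\ e^{-\delta}\phi\le\phi'\le e^{\delta}\phi\}.$$

## 2. Review of linearly solvable mean field games

Given a flow of densities $m$, a player with dynamics
$$\mathrm dX_t=\{f(X_t)+B(X_t)a_t\}\,\mathrm dt+\sigma(X_t)\,\mathrm dW_t\tag{2.1}$$
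minimizes
$$\mathbb E\Big[\int_0^T\Big(\tfrac12a_t^\top Ra_t+g(X_t,m(X_t,t))\Big)\mathrm dt+v_T(X_T)\Big].\tag{2.2}$$
Here $B(x)\in\mathbb R^{n\times d}$, and $R$ is symmetric and positive definite. Put $\nu=\frac12\sigma\sigma^\top$ and $L=f^\top\partial_x+\operatorname{Tr}\{\nu\partial_{xx}\}$, with formal adjoint $L^*$. The MFG equations are
$$\begin{aligned}
-\partial_tv-Lv+\tfrac12\partial_xv^\top BR^{-1}B^\top\partial_xv&=g(x,m),& v(T)&=v_T,\\
\partial_tm-L^*m-\partial_x\cdot(mBR^{-1}B^\top\partial_xv)&=0,& m(0)&=m_0.
\end{aligned}\tag{2.3}$$

**Assumption 2.1 (linear solvability).** For some $\lambda>0$, $\sigma=\sqrt\lambda\,BR^{-1/2}$. Thus $\nu=\frac\lambda2BR^{-1}B^\top$.

Up to the normalization of $\lambda$, this is the relation used in [2].

**Assumption 2.2.**

1. $f$ and $B$ are smooth, all their derivatives of positive order are bounded, and $B$ is bounded.
2. $v_T$ and $m_0$ are bounded and Lipschitz, and $m_0$ is a probability density.
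3. $g$ is defined on $\Omega\times I$, where either $I=[0,\infty)$, or $I=(0,\infty)$ and $\inf m_0>0$. It is nondecreasing in $m$, and it is bounded and Lipschitz on $\Omega\times J$ for every compact $J\subset I$. Moreover,
$$\omega_g:=\sup_{x,x',m}|g(x,m)-g(x',m)|<\infty.$$

For example, $g=V(x)+g_0(m)$ is allowed for every bounded Lipschitz $V$ and every nondecreasing locally Lipschitz $g_0$. The rank of $B(x)$ is arbitrary and may vary with $x$.

**Equilibria.** We use the weak formulation. Let $\mathbb P$ be the law of independent $(X_0,W)$ with $X_0\sim m_0$, and let $X$ solve (2.1) with $a=0$. A *strategy* is a probability $\mathbb Q$ of finite relative entropy $\operatorname{Ent}(\mathbb Q|\mathbb P)$ under which $X_0\sim m_0$. By Girsanov's theorem in the form of [19], such a measure corresponds to a control with $\mathbb E_{\mathbb Q}\int\frac12a^\top Ra\,\mathrm dt=\lambda\operatorname{Ent}(\mathbb Q|\mathbb P)$. The cost (2.2) becomes
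$$\mathcal J_m(\mathbb Q)=\lambda\operatorname{Ent}(\mathbb Q|\mathbb P)+\mathbb E_{\mathbb Q}\Big[\int_0^Tg(X_t,m(X_t,t))\,\mathrm dt+v_T(X_T)\Big].$$
An *equilibrium* consists of a strategy $\mathbb Q$ and a Borel function $m:\Omega_T\to I$ such that

- $X_t$ has density $m(t)$ under $\mathbb Q$, and $m\,g(\cdot,m)\in L^1(\Omega_T)$;
- $\mathcal J_m(\mathbb Q)\le\mathcal J_m(\mathbb Q')$ for every strategy whose cost is defined in $[-\infty,\infty]$.

No boundedness or continuity of $m$ is required.

**Semigroups.** Write $L^*=\tilde f^\top\partial_x+\operatorname{Tr}\{\nu\partial_{xx}\}+c$, and let $\tilde X$ be the diffusion with coefficients $\tilde f,\sigma$. Set
$$P_t\phi(x)=\mathbb E_x\phi(X_t),\qquad \tilde P_t\phi(x)=\mathbb E_x\big[e^{\int_0^tc(\tilde X_s)\mathrm ds}\phi(\tilde X_t)\big].$$
We use the following standard facts, none of which needs ellipticity [20]. The two semigroups are positive and dual to each other for Lebesgue measure. They are bounded on each $C_b^j$ for $t\le T$, and they solve the Kolmogorov equations classically for smooth data. Comparing two trajectories driven by the same noise gives
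$$\|P_t\phi\|_{\rm Lip},\ \|\tilde P_t\phi\|_{\rm Lip}\le e^{\ell t}\|\phi\|_{\rm Lip},\qquad \ell:=\max\{\operatorname{Lip}f,\operatorname{Lip}\tilde f\}+\tfrac12(\operatorname{Lip}\sigma)^2+\|c\|_{\rm Lip}.\tag{2.4}$$

We understand $\mathcal D=-\partial_t-L$ and $\tilde{\mathcal D}=\partial_t-L^*$ in the mild sense. That is, for $\phi,q\in C_b(\Omega_T)$, the relations $\mathcal D\phi=q$ and $\tilde{\mathcal D}\phi=q$ mean respectively
$$\phi(t)=P_{T-t}\phi(T)+\int_t^TP_{s-t}q(s)\,\mathrm ds,\qquad \phi(t)=\tilde P_t\phi(0)+\int_0^t\tilde P_{t-s}q(s)\,\mathrm ds.$$
By Fubini's theorem, the product rule holds for multiplication by $C^1$ functions of time.

**The transformed system.** Put $G=g/\lambda$ and $\psi_T=e^{-v_T/\lambda}$, and omit the argument $x$ of $G$. The Cole–Hopf variables $\psi=e^{-v/\lambda}$ and $\tilde\psi=m/\psi$ lead to
$$\begin{aligned}
\mathcal D\psi+G(\psi\tilde\psi)\psi&=0,&\psi(T)&=\psi_T,\\
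\tilde{\mathcal D}\tilde\psi+G(\psi\tilde\psi)\tilde\psi&=0,&\psi(0)\tilde\psi(0)&=m_0.
\end{aligned}\tag{2.5}$$
We consider pairs in $C_b(\Omega_T)^2$ for which $\mathcal D\psi$ and $\tilde{\mathcal D}\tilde\psi$ exist, $\inf\psi>0$, $\tilde\psi\ge0$, and $\psi\tilde\psi$ takes values in a compact subset of $I$.

Such a pair is a *subsolution* if both relations in the first line of (2.5) hold with $\ge$ and both in the second hold with $\le$. It is a *supersolution* if all four inequalities are reversed. The names refer to the variables $-\lambda\ln\psi$ and $\lambda\ln\tilde\psi$.

## 3. Main results

Assumptions 2.1 and 2.2 are in force throughout, except in Theorem 3.2.

### 3.1. Comparison principle

**Theorem 3.1.** If $(\psi_1,\tilde\psi_1)$ is a subsolution and $(\psi_2,\tilde\psi_2)$ is a supersolution of (2.5), then
$$\psi_1\ge\psi_2,\qquad\tilde\psi_1\le\tilde\psi_2.$$
In particular, two solutions with the same $m_0$ and with terminal costs $v_T\le v_T'$ satisfy $v\le v'$.

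The last conclusion holds although the two players face different densities. The next theorem shows that this property singles out linear solvability.

Let $\Omega=\mathbb T^n$ with $n\ge2$, and let $\nu$ be a constant symmetric positive definite matrix. Let $H\in C^\infty(\mathbb R^n)$ have a positive definite Hessian, and let $g\in C^\infty(0,\infty)$ be nondecreasing with $g'(1)>0$. For a mean slope $p\in\mathbb R^n$, consider
$$\begin{aligned}
-\partial_tv-\operatorname{Tr}\{\nu\partial_{xx}v\}+H(p+\partial_xv)&=g(m),\\
\partial_tm-\operatorname{Tr}\{\nu\partial_{xx}m\}-\partial_x\cdot\big(m\,\nabla H(p+\partial_xv)\big)&=0,\qquad m(0)=1.
\end{aligned}\tag{3.1}$$

**Theorem 3.2.** In this setting, the following are equivalent.

1. For every $p$, any two classical solutions of (3.1) with $v(T)\le v'(T)$ satisfy $v\le v'$.
2. $H(p)=\lambda^{-1}p^\top\nu p-f^\top p+H(0)$ for some $\lambda>0$ and $f\in\mathbb R^n$.

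### 3.2. Existence and regularity of the equilibrium

With $b=\|c\|_\infty+\omega_g/\lambda$, define the functions of time
$$\begin{aligned}
\mu_-(t)&=e^{-bt}\inf m_0,& v_-(t)&=\inf v_T+\int_t^T\inf_xg(x,\mu_-(s))\,\mathrm ds,\\
\mu_+(t)&=e^{bt}\sup m_0,& v_+(t)&=\sup v_T+\int_t^T\sup_xg(x,\mu_+(s))\,\mathrm ds,
\end{aligned}$$
and the interval
$$J_*=\Big[\min_t\mu_-e^{(v_--v_+)/\lambda},\ \max_t\mu_+e^{(v_+-v_-)/\lambda}\Big]\subset I.$$
Regard the columns $\sigma_i$ of $\sigma$ as vector fields, and write $L=\sigma_0+\frac12\sum_{i=1}^d\sigma_i^2$. Let $U\subset\Omega$ be the open, possibly empty, set where $\partial_t+\sigma_0,\sigma_1,\dots,\sigma_d$ and their iterated brackets span $\mathbb R^{n+1}$.

**Theorem 3.3.** System (2.5) has exactly one solution. The functions $v=-\lambda\ln\psi$ and $m=\psi\tilde\psi$ have the following properties.

1. $v_-\le v\le v_+$ and $m\in J_*$ on $\Omega_T$.
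2. There is $\gamma\in(0,1)$ such that $v$ and $m$ are $\gamma$-Hölder in $x$, uniformly in $t$, and $\gamma/2$-Hölder in $t$, locally uniformly in $x$. Moreover,
$$\gamma\ge\frac{c_0}{1+\ell},\tag{3.2}$$
where $c_0>0$ depends only on $T,\lambda,g,v_T,m_0$ and $\|c\|_\infty$.
3. The game has exactly one equilibrium, up to changing the density on null sets. Its density is $m$ and its value function is $v$.
4. $B^\top\partial_xv\in L^2_{\rm loc}(\Omega\times(0,T))$, and the equations (2.3) hold in distributions. If $g$ is smooth on $\Omega\times I$, then $v$ and $m$ are smooth on $U\times(0,T)$.

For control of the acceleration we have $U=\Omega$. In that case we obtain classical solutions for $0<t<T$, in every dimension and for smooth couplings of arbitrary growth.

The exponent in (3.2) has the correct order. On $\Omega=\mathbb T^2$, with $x=(y,z)$, take
$$f=A\begin{pmatrix}\sin y\cos z\\-\cos y\sin z\end{pmatrix},\quad B=\begin{pmatrix}1\\0\end{pmatrix},\quad R=1,\quad g=m-1,\quad m_0=1,\quad v_T=1-\cos z.\tag{3.3}$$
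Here $c=0$ and $\ell\le2A$, so $c_0$ does not depend on $A$.

**Theorem 3.4.** For all $\lambda,T>0$ there are constants $A_0>C_*>0$ with the following property. If $A\ge A_0$ and $t<T$, the equilibrium for (3.3) satisfies
$$v(y,0,t)=0,\qquad v(y,z,t)\ge c_1z^{C_*/A}\quad(y\in\mathbb T,\ 0<z\le z_1),\tag{3.4}$$
where $c_1,z_1>0$ may depend on $A$ and $t$. Consequently:

1. The supremum of the Hölder exponents of $v(t)$ lies in $[c_0/(1+2A),\,C_*/A]$. The same holds for the spatial Hölder exponents of $m$ that are uniform in time.
2. If $\alpha>C_*/A$, then $v(0)$ cannot be approximated uniformly to order $O(\Delta x^\alpha)$ by functions that are piecewise bilinear on the grids $(\Delta x\,\mathbb Z)^2$, $\Delta x=2\pi2^{-i}$.

**Remark 3.1.** With $g=0$, the value function for (3.3) is $-\lambda\ln P_{T-t}\psi_T$, which is smooth. The singularity is therefore created by the interaction. A perturbation travels backward through the value and forward through the density arbitrarily many times. Each round trip damps it by a factor that stays bounded below as $A$ grows, but stretches distances by a factor exponential in $AT$.

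### 3.3. Proposed numerical scheme

For a compact interval $J\subset I$, let $G_J(x,m)$, $m\in\mathbb R$, be the value of $G(x,\cdot)$ at the point of $J$ nearest to $m$. Set
$$K=1+(\max J)\operatorname{Lip}_mG_J,\qquad \Gamma_-=e^{-T\|G_J\|_\infty}\inf\psi_T,\qquad\Gamma_+=e^{T\|G_J\|_\infty}\sup\psi_T.\tag{3.5}$$
For the scheme we take $J=J_*$ and $\Omega=\mathbb T^n$. We use a finite spatial grid and the times $t_j=j\Delta t$, where $\Delta t=T/N$.

**Assumption 3.1.** We have $K\Delta t\le1/2$. The matrices $\mathsf P,\tilde{\mathsf P}$ act on grid functions, have nonnegative entries, and satisfy $\mathsf P1=1$. For some $\varepsilon\in[\Delta t,1]$ and all $\phi\in C^4(\Omega)$,
$$|\mathsf P\phi-\phi-\Delta t\,L\phi|+|\tilde{\mathsf P}\phi-\phi-\Delta t\,L^*\phi|\le\varepsilon\Delta t\|\phi\|_{C^4}\quad\text{on the grid}.$$

For diagonal $\nu$, one may use upwind and central differences under the CFL condition, as in [2], with $\varepsilon=O(\Delta x+\Delta t)$. For general $B$, one may use the semi-Lagrangian formula [21]
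$$\mathsf P\phi(x)=\frac1{2d}\sum_{i,\pm}\phi\big(x+\Delta t\,f(x)\pm\sqrt{d\,\Delta t}\,\sigma_i(x)\big)$$
with multilinear interpolation, for which $\varepsilon=O(\Delta t+\Delta x^2/\Delta t)$. In both cases, $\tilde{\mathsf P}$ is obtained by replacing $f$ with $\tilde f$ and multiplying by $e^{c\Delta t}$.

Put $E(\phi,\chi)=\phi\exp(-\Delta t\,G_J(\phi\chi))$. Starting from a guess $\Gamma_-\le\Psi^{(0)}\le\Gamma_+$, we alternate two explicit sweeps:
$$\begin{aligned}
\tilde\Psi^{(k)}_0&=m_0/\Psi^{(k)}_0,&\tilde\Psi^{(k)}_{j+1}&=\tilde{\mathsf P}E\big(\tilde\Psi^{(k)}_j,\Psi^{(k)}_j\big),\\
\Psi^{(k+1)}_N&=\psi_T,&\Psi^{(k+1)}_{j-1}&=\mathsf PE\big(\Psi^{(k+1)}_j,\tilde\Psi^{(k)}_j\big).
\end{aligned}\tag{3.6}$$
This is an explicit version of the iteration in [14]. One iteration costs about as much as one step of the fictitious-play scheme in [2].

### 3.4. Convergence properties

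**Theorem 3.5.** Let $\Omega=\mathbb T^n$, suppose that Assumption 3.1 holds, and put $\bar\theta=1-e^{-2KT}$. Then $\Psi^{(k)}$ converges to a limit $\Psi$ that does not depend on the guess. The iterates started from $\Gamma_-$ increase to $\Psi$, and those started from $\Gamma_+$ decrease to it. At all grid points and for all $k$,
$$\big|v(t_j)+\lambda\ln\Psi^{(k)}_j\big|+\big|m(t_j)-\Psi^{(k)}_j\tilde\Psi^{(k)}_j\big|\le C\big(\varepsilon^{\gamma/4}+\bar\theta^{\,k}\big).\tag{3.7}$$
The constant $C$ is independent of the discretization and of $k$.

**Remark 3.2.** The limits $k\to\infty$ and $\varepsilon\to0$ may thus be taken in either order. For (3.3) with $\varepsilon=O(\Delta x)$, the bilinear interpolant of $-\lambda\ln\Psi_0$ converges with order at least a constant times $1/A$. By Theorem 3.4, this order is optimal up to a factor independent of $A$.

## 4. Proof of theorems

Fix a compact interval $J\subset I$ and use the notation (3.5). Since $0\le m\,\partial_mG_J\le K$ almost everywhere,
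$$0\le G_J(e^sm)-G_J(m)\le Ks\qquad(m,s\ge0).\tag{4.1}$$
For the same reason, $\phi\mapsto G_J(\chi\phi)\phi$ is Lipschitz on $\mathbb R$ with constant $C_J=\|G_J\|_\infty+K$, for every $\chi\ge0$.

Given $0\le\chi\in C_b(\Omega_T)$, Picard iteration therefore solves each of the scalar equations
$$\mathcal D\phi+G_J(\chi\phi)\phi=0,\qquad\tilde{\mathcal D}\phi+G_J(\chi\phi)\phi=0\tag{4.2}$$
uniquely, for a terminal or an initial datum in $C_b(\Omega)$, respectively.

Each equation also satisfies a scalar comparison principle. Suppose that the left side of the first equation is nonnegative for $\phi_1$ and nonpositive for $\phi_2$, and that $\phi_1(T)\ge\phi_2(T)$. Then $u=\phi_1-\phi_2$ satisfies $\mathcal Du+C_Ju\ge-2C_Ju^-$, where $u^-=\max(-u,0)$. Hence
$$\|u^-(t)\|_\infty\le2C_J\int_t^T\|u^-(s)\|_\infty\,\mathrm ds,$$
and $u\ge0$ by Gronwall's lemma. The forward case is the same, with an extra factor $e^{T\|c\|_\infty}$.

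Let $\mathcal B\chi$ solve the first equation in (4.2) with terminal datum $\psi_T$. When $\inf\chi>0$, let $\mathcal F\chi$ solve the second with initial datum $m_0/\chi(0)$. Comparison with functions of time gives
$$\Gamma_-\le\mathcal B\chi\le\Gamma_+,\qquad0\le\mathcal F\chi\le e^{T(\|G_J\|_\infty+\|c\|_\infty)}\frac{\|m_0\|_\infty}{\inf\chi}.\tag{4.3}$$

### 4.1. Estimate for the backward equation

**Proposition 4.1.** Let $\phi_i,\chi_i\ge0$ satisfy $\phi_1(T)\ge\phi_2(T)$ and
$$\mathcal D\phi_1+G_J(\chi_1\phi_1)\phi_1\ge0\ge\mathcal D\phi_2+G_J(\chi_2\phi_2)\phi_2.$$
If $\chi_1\le e^\delta\chi_2$ with $\delta\ge0$, then $\phi_2\le e^{\theta\delta}\phi_1$, where $\theta=1-e^{-KT}$.

*Proof.* Put $\eta(t)=\delta(1-e^{-K(T-t)})$. Then $0\le\eta\le\theta\delta$, $\eta(T)=0$ and $\eta'=-K(\delta-\eta)$. The function $\phi=e^{-\eta}\phi_2$ satisfies $\chi_1\phi\le e^{\delta-\eta}\chi_2\phi_2$. By (4.1),
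$$\mathcal D\phi+G_J(\chi_1\phi)\phi\le\big\{\eta'-G_J(\chi_2\phi_2)+G_J(\chi_1\phi)\big\}\phi\le\{\eta'+K(\delta-\eta)\}\phi=0.$$
Scalar comparison gives $\phi\le\phi_1$. ∎

### 4.2. Estimate for the forward equation

**Proposition 4.2.** Let $\phi_i\ge0$ and $\chi_i>0$ satisfy $\chi_1(0)\phi_1(0)\le\chi_2(0)\phi_2(0)$ and
$$\tilde{\mathcal D}\phi_1+G_J(\chi_1\phi_1)\phi_1\le0\le\tilde{\mathcal D}\phi_2+G_J(\chi_2\phi_2)\phi_2.$$
If $\chi_2\le e^\delta\chi_1$, then $\phi_1\le e^\delta\phi_2$.

*Proof.* The function $\phi=e^\delta\phi_2$ satisfies $\chi_1\phi\ge\chi_2\phi_2$. Hence $\phi(0)\ge\phi_1(0)$, and monotonicity of $G_J$ gives $\tilde{\mathcal D}\phi+G_J(\chi_1\phi)\phi\ge0$. Scalar comparison gives $\phi\ge\phi_1$. ∎

### 4.3. The coupled system

*Proof of Theorem 3.1.* Choose $J$ to contain the values of both products $\psi_i\tilde\psi_i$. Let $\delta$ be the least nonnegative number with $\psi_2\le e^\delta\psi_1$. Proposition 4.2 gives $\tilde\psi_1\le e^\delta\tilde\psi_2$, and Proposition 4.1 then gives $\psi_2\le e^{\theta\delta}\psi_1$. Since $\theta<1$, minimality forces $\delta=0$, which proves both inequalities. ∎

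*Proof of Theorem 3.3.* **Step 1: existence and bounds.** Take $J=J_*$. Propositions 4.1 and 4.2 imply
$$\mathbf d(\mathcal B\chi,\mathcal B\chi')\le\theta\,\mathbf d(\chi,\chi'),\qquad\mathbf d(\mathcal F\chi,\mathcal F\chi')\le\mathbf d(\chi,\chi').\tag{4.4}$$
The functions in $C_b(\Omega_T)$ with positive infimum form a complete metric space under $\mathbf d$. Thus $\mathcal B\mathcal F$ has a unique fixed point $\psi$. With $\tilde\psi=\mathcal F\psi$, we obtain a solution of (2.5) with $G_J$ in place of $G$.

To remove the truncation, put $\psi_\pm=e^{-v_\pm/\lambda}$ and $\tilde\psi_\pm=\mu_\pm/\psi_\pm$. Since $\mu_-\le\mu_+$ and $v_-\le v_+$, the values of $\mu_\pm$ lie in $J_*$. Let $r=G(\mu_-)-\inf_xG(\mu_-)$, so that $0\le r\le\omega_g/\lambda$. Then
$$\mathcal D\psi_-+G_J(\mu_-)\psi_-=r\psi_-\ge0,\qquad\tilde{\mathcal D}\tilde\psi_-+G_J(\mu_-)\tilde\psi_-=(r-b-c)\tilde\psi_-\le0.$$
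The terminal and initial inequalities hold by construction. Hence $(\psi_-,\tilde\psi_-)$ is a subsolution of the truncated system, and likewise $(\psi_+,\tilde\psi_+)$ is a supersolution.

Theorem 3.1, applied to the coupling $\lambda G_J$, gives
$$\psi_+\le\psi\le\psi_-,\qquad\tilde\psi_-\le\tilde\psi\le\tilde\psi_+.$$
This proves assertion 1. In particular $G_J(m)=G(m)$, so the pair solves (2.5). Uniqueness follows from Theorem 3.1.

**Step 2: Hölder continuity.** We claim that
$$1+\|\mathcal B\chi\|_{\rm Lip}\le C_0e^{\ell T}(1+\|\chi\|_{\rm Lip}),\tag{4.5}$$
and that the same bound holds for $\mathcal F\chi$ when $\chi\ge\Gamma_-$. Here $C_0>1$, and the constants in the proof of (4.5), depend only on $T,\lambda,g,v_T,m_0$ and $\|c\|_\infty$.

The Picard iterates $\phi_i$ for $\mathcal B\chi$, started from zero, are bounded by $\Gamma_+$ in absolute value. Therefore
$$\|[G_J(\chi\phi_i)\phi_i](s)\|_{\rm Lip}\le C\big(1+\|\chi\|_{\rm Lip}+\|\phi_i(s)\|_{\rm Lip}\big).$$
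By (2.4), the functions $Y_i(t)=e^{-\ell(T-t)}\|\phi_i(t)\|_{\rm Lip}$ satisfy
$$Y_{i+1}(t)\le C(1+\|\chi\|_{\rm Lip})+C\int_t^TY_i(s)\,\mathrm ds.$$
Induction gives $Y_i(t)\le C(1+\|\chi\|_{\rm Lip})e^{C(T-t)}$, and (4.5) follows in the limit. The forward case is identical, since $\|m_0/\chi(0)\|_{\rm Lip}\le C(1+\|\chi\|_{\rm Lip})$.

Now let $\psi^{(0)}=\Gamma_+$, $\tilde\psi^{(k)}=\mathcal F\psi^{(k)}$ and $\psi^{(k+1)}=\mathcal B\tilde\psi^{(k)}$. Put $\Lambda=C_0^2e^{2\ell T}$. By (4.3)–(4.5), there is $C$ independent of $k$ such that
$$\|\psi-\psi^{(k)}\|_\infty+\|\tilde\psi-\tilde\psi^{(k)}\|_\infty\le C\theta^k,\qquad\|\psi^{(k)}\|_{\rm Lip}+\|\tilde\psi^{(k)}\|_{\rm Lip}\le C\Lambda^k.$$
For $0<|x-x'|\le1$, choose $k$ with $(\theta/\Lambda)^{k+1}<|x-x'|\le(\theta/\Lambda)^k$. Then
$$|\psi(x,t)-\psi(x',t)|+|\tilde\psi(x,t)-\tilde\psi(x',t)|\le C\theta^k\le C'|x-x'|^\gamma,\qquad\gamma=\frac{\ln(1/\theta)}{\ln(\Lambda/\theta)}.$$
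This exponent satisfies (3.2).

For regularity in time, use $\psi(t)=P_\tau\psi(t+\tau)+O(\tau)$ together with
$$|P_\tau\phi(x)-\phi(x)|\le\|\phi\|_{C^\gamma}\,\mathbb E_x|X_\tau-x|^\gamma\le C(1+|x|)\|\phi\|_{C^\gamma}\tau^{\gamma/2}.\tag{4.6}$$
The same argument applies to $\tilde\psi$. Since $\psi\ge\Gamma_-$, assertion 2 follows.

**Step 3: the equilibrium.** Put $\bar G(x,t)=G(x,m(x,t))$ and define
$$\frac{\mathrm d\mathbb Q}{\mathrm d\mathbb P}=\frac{\psi_T(X_T)}{\psi(X_0,0)}\exp\Big(-\int_0^T\bar G(X_s,s)\,\mathrm ds\Big).$$
This density has a bounded logarithm. By the Feynman–Kac formula, its conditional mean given $X_0$ is one. So $\mathbb Q$ is a strategy, and every strategy $\mathbb Q'$ satisfies
$$\mathcal J_m(\mathbb Q')=\int_\Omega v(0)m_0\,\mathrm dx+\lambda\operatorname{Ent}(\mathbb Q'|\mathbb Q).\tag{4.7}$$
Thus $\mathbb Q$ is optimal. The same calculation started from $(x,t)$ shows that $v$ is the value function.

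For $\varphi\in C_b(\Omega)$, the Markov property gives
$$\mathbb E_{\mathbb Q}\varphi(X_t)=\int_\Omega\tilde\psi(x,0)\,\mathbb E_x\Big[e^{-\int_0^t\bar G(X_s,s)\mathrm ds}\varphi(X_t)\psi(X_t,t)\Big]\mathrm dx.$$
Expand the exponential and apply the duality of $P$ and $\tilde P$ to each term. This produces the Picard series of the linear equation $\tilde{\mathcal D}\tilde\psi+\bar G\tilde\psi=0$, which converges in $L^1\cap L^\infty$. The right side therefore equals $\int\varphi\,\psi(t)\tilde\psi(t)\,\mathrm dx$, and $(\mathbb Q,m)$ is an equilibrium.

Uniqueness uses the monotonicity argument of [1]. Let $(\mathbb Q',m')$ be any equilibrium. Distinguishing $m'\le1$ from $m'>1$, we have
$$m\max\{g(\cdot,m'),0\}\le Cm+\|m\|_\infty m'|g(\cdot,m')|\in L^1(\Omega_T).$$
Hence $\mathcal J_{m'}(\mathbb Q)$ is defined and less than $+\infty$. It is finite because it is at least $\mathcal J_{m'}(\mathbb Q')$. By (4.7),
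$$\begin{aligned}
\lambda\operatorname{Ent}(\mathbb Q'|\mathbb Q)&\le\mathcal J_m(\mathbb Q')-\mathcal J_m(\mathbb Q)+\mathcal J_{m'}(\mathbb Q)-\mathcal J_{m'}(\mathbb Q')\\
&=-\int_{\Omega_T}\big(g(x,m)-g(x,m')\big)(m-m')\,\mathrm dx\,\mathrm dt\le0.
\end{aligned}$$
Therefore $\mathbb Q'=\mathbb Q$, which proves assertion 3.

**Step 4: the differential equations.** Mollify the data $\psi(T),\tilde\psi(0)$ and the sources $-\bar G\psi,-\bar G\tilde\psi$ in the two Duhamel formulas. The resulting classical solutions converge locally uniformly to $\psi$ and $\tilde\psi$. Apply the identities
$$|\sigma^\top\partial_x\phi|^2=2\phi\,\mathcal D\phi-\mathcal D(\phi^2)=2\phi\,\tilde{\mathcal D}\phi-\tilde{\mathcal D}(\phi^2)+c\phi^2$$
to differences of these solutions, and integrate against a cutoff function. This shows that their derivatives $\sigma^\top\partial_x$ converge in $L^2_{\rm loc}$.

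For a classical pair with $\psi>0$, direct differentiation shows that the left sides of (2.3) equal
$$-\lambda\,\mathcal D\psi/\psi\qquad\text{and}\qquad\psi\,\tilde{\mathcal D}\tilde\psi-\tilde\psi\,\mathcal D\psi.$$
Passing to the limit proves (2.3) in distributions. The equations in (2.5) hold in distributions as well.

On $U\times(0,T)$, both $\partial_t+L$ and its adjoint satisfy the bracket condition. By Hörmander's theorem [22], each point has a neighborhood and an $\epsilon>0$ such that $\mathcal D\phi\in H^s_{\rm loc}$ implies $\phi\in H^{s+\epsilon}_{\rm loc}$ there, for all $s$. The same holds for $\tilde{\mathcal D}$. Composition with smooth functions preserves $H^s_{\rm loc}\cap L^\infty$ for $s\ge0$ [23]. If $g$ is smooth, we start from $s=0$ and apply these two facts repeatedly to (2.5). This shows that $\psi$ and $\tilde\psi$ are smooth on $U\times(0,T)$. ∎

### 4.4. Convergence of the scheme

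*Proof of Theorem 3.5.* **Step 1: contraction.** By (4.1) and $K\Delta t\le1$, the function $E(\phi,\chi)$ is nondecreasing in $\phi\ge0$ and nonincreasing in $\chi\ge0$. If $\mathbf d(\phi,\phi')\le\eta$ and $\mathbf d(\chi,\chi')\le\delta$, then $E(\phi',\chi')\le E(e^\eta\phi,e^{-\delta}\chi)$. By (4.1) and symmetry,
$$\mathbf d\big(E(\phi,\chi),E(\phi',\chi')\big)\le\eta+K\Delta t\max(\delta-\eta,0).\tag{4.8}$$
Matrices with nonnegative entries do not increase $\mathbf d$.

Denote the two sweeps in (3.6) by $\mathcal F_\Delta$ and $\mathcal B_\Delta$, and consider two inputs at distance $\delta$. In the forward sweep, (4.8) preserves the bound $\eta=\delta$. In the backward sweep, it gives the bounds $\eta_j=\delta\{1-(1-K\Delta t)^{N-j}\}\le\bar\theta\delta$.

Hence (4.4) holds for the discrete maps with $\bar\theta$ in place of $\theta$, and $\mathcal B_\Delta\mathcal F_\Delta$ is a contraction with a fixed point $\Psi$. Both sweeps reverse order, and $\mathcal B_\Delta$ takes values in $[\Gamma_-,\Gamma_+]$. This proves the monotonicity statements.

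**Step 2: the linear error.** Telescoping gives
$$\mathsf P^j\phi-P_{t_j}\phi=\sum_{i<j}\mathsf P^{j-1-i}(\mathsf P-P_{\Delta t})P_{t_i}\phi.$$
Since $P_{\Delta t}\phi=\phi+\Delta t\,L\phi+O(\Delta t^2\|\phi\|_{C^4})$, this is bounded by $C\varepsilon\|\phi\|_{C^4}$. Mollifying at scale $\varepsilon^{1/4}$ yields
$$|\mathsf P^j\phi-P_{t_j}\phi|\le C\varepsilon^{\gamma/4}\|\phi\|_{C^\gamma}.\tag{4.9}$$
The same holds for $\tilde{\mathsf P}$, whose row sums are at most $1+C\Delta t$.

Let $\bar G_j=\bar G(t_j)$, and solve the linear schemes with this exact coefficient:
$$\Phi_N=\psi_T,\quad\Phi_{j-1}=\mathsf P[e^{-\Delta t\bar G_j}\Phi_j],\qquad\tilde\Phi_0=m_0/\Phi_0,\quad\tilde\Phi_{j+1}=\tilde{\mathsf P}[e^{-\Delta t\bar G_j}\tilde\Phi_j].$$
Then $\Gamma_-\le\Phi\le\Gamma_+$, and $\tilde\Phi$ is bounded uniformly in the mesh. We have
$$\begin{aligned}
\Phi_j&=\mathsf P^{N-j}\psi_T-\Delta t\sum_{i>j}\mathsf P^{i-j}[\bar G_i\Phi_i]+O(\Delta t),\\
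\psi(t_j)&=P_{T-t_j}\psi_T-\Delta t\sum_{i>j}P_{t_i-t_j}[\bar G_i\psi(t_i)]+O(\Delta t^{\gamma/2}).
\end{aligned}$$
The second line uses the Hölder continuity of $\bar G\psi$ and (4.6). Subtracting, and applying (4.9) and the discrete Gronwall lemma, we get $|\Phi_j-\psi(t_j)|\le C\varepsilon^{\gamma/4}$.

This also bounds the error in $\tilde\Phi_0$. The same argument in the forward direction then gives $|\tilde\Phi_j-\tilde\psi(t_j)|\le C\varepsilon^{\gamma/4}$.

**Step 3: the nonlinear error.** By Step 2,
$$\rho:=\max|G_J(\Phi_j\tilde\Phi_j)-\bar G_j|\le C\varepsilon^{\gamma/4}.$$
So $(\Phi,\tilde\Phi)$ satisfies each step of (3.6) up to a factor between $e^{-\rho\Delta t}$ and $e^{\rho\Delta t}$. Using (4.8) with $\delta=0$, we obtain
$$\mathbf d(\Phi,\mathcal B_\Delta\tilde\Phi)\le\rho T,\qquad\mathbf d(\tilde\Phi,\mathcal F_\Delta\Phi)\le\rho T.$$
Thus $\mathbf d(\Phi,\mathcal B_\Delta\mathcal F_\Delta\Phi)\le2\rho T$, and Step 1 gives
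$$\mathbf d(\Psi^{(k)},\Phi)\le\bar\theta^{\,k}\ln\frac{\Gamma_+}{\Gamma_-}+\frac{2\rho T}{1-\bar\theta},\qquad\mathbf d(\tilde\Psi^{(k)},\tilde\Phi)\le\mathbf d(\Psi^{(k)},\Phi)+\rho T.$$
All these grid functions are uniformly bounded, and $|\phi-\phi'|\le\max(\phi,\phi')\,\mathbf d(\phi,\phi')$. Together with Step 2, this proves (3.7). ∎

## 5. An example with loss of regularity

We prove Theorem 3.4. Put $\kappa=\lambda/2$. For the data (3.3),
$$L=\kappa\partial_{yy}+f^\top\partial_x,\qquad L^*=\kappa\partial_{yy}-f^\top\partial_x.$$
Both semigroups are Markov. Both diffusions leave the circle $\{z=0\}$ and the strip $\{0<z<\pi\}$ invariant.

**Step 1: the value on the circle.** The Duhamel equations restrict to $\{z=0\}$, where $\psi_T=m_0=1$. Since $G_{J_*}(1)=0$, uniqueness for the restricted scalar equations shows that $\mathcal B$ and $\mathcal F$ preserve the property of being equal to $1$ on this circle. Iterating from the constant $1$ gives $\psi=1$ there, so $v(y,0,t)=0$.

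**Step 2: a renewal inequality.** Here $\mu_\pm=1$, $v_-=0$ and $v_+=2$. The barriers of Section 4.3 give
$$e^{-2/\lambda}\le\psi\le1\le\tilde\psi\le e^{2/\lambda}.$$
The functions $p=1-\psi$ and $q=\tilde\psi-1$ are nonnegative. They satisfy $m-1=\psi q-p$ and $q(0)\ge p(0)$. With $k_0=e^{-4/\lambda}/\lambda$ and $k_1=e^{2/\lambda}/\lambda$, system (2.5) gives
$$\mathcal Dp=\frac\psi\lambda(\psi q-p)\ge k_0q-k_1p,\qquad\tilde{\mathcal D}q=\frac{\tilde\psi}\lambda(p-\psi q)\ge-k_1q.$$
Consequently $q(s)\ge e^{-k_1T}\tilde P_sp(0)$, and
$$p(t)\ge e^{-k_1T}P_{T-t}p(T)+k_0e^{-2k_1T}\int_t^TP_{s-t}\tilde P_sp(0)\,\mathrm ds.\tag{5.1}$$
The first term shows that $p(0)>0$ on the strip. The second gives
$$p(0)\ge\vartheta\,\Pi p(0),\qquad\Pi=\frac2T\int_{T/2}^TP_s\tilde P_s\,\mathrm ds,\qquad\vartheta=\frac T2k_0e^{-2k_1T}\in(0,1).\tag{5.2}$$
The operator $\Pi$ is Markov, and $\vartheta$ does not depend on $A$.

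**Step 3: stretching.** On the strip, put $\zeta=\ln\tan(z/2)$. Along the two diffusions, $\dot\zeta=\mp A\cos y$. One step of $\Pi$ therefore changes $\zeta$ by at most $2AT$.

Assume $A\ge64\kappa$, and set
$$\eta=\kappa/A,\qquad u=1-\cos y,\qquad h(y)=8\ln(\eta+u).$$
Using $\sin^2y=u(2-u)$, we find $0\le h'\sin y\le16$ and
$$\kappa h''+Ah'\sin y=8A\,\frac{(2-u)u^2+(1-u)\eta(\eta+u)}{(\eta+u)^2}.$$
If $u\le1/2$, the numerator is at least $(u^2+\eta^2)/2$, so the fraction is at least $1/4$. If $u\ge1/2$, then $u\ge\eta$ and the fraction is at least $(2-u)/4-2\eta$. In both cases,
$$\kappa h''+Ah'\sin y\ge A(1+\cos y)-16\kappa.$$
Where $\zeta\le-3$, we have $1-\cos z\le2e^{2\zeta}\le1/64$. In this region,
$$L(\zeta+h)\ge A-16\kappa-16A(1-\cos z)\ge A/2.$$
The shift $y\mapsto y+\pi$ changes $f$ into $-f$. So the same inequality holds for $L^*$, with $h(y+\pi)$ in place of $h(y)$.

The oscillation of $h$ is $8\ln(1+2A/\kappa)$, which is at most $AT/8$ for large $A$. Dynkin's formula then gives
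$$P_s\zeta\ge\zeta+AT/8,\qquad\tilde P_s\zeta\ge\zeta+AT/8\qquad\big(T/2\le s\le T,\ \ \zeta\le-3-AT\big).$$
With $\zeta_0=-3-2AT$, it follows that
$$\Pi\zeta\ge\zeta+AT/4\quad\text{on }\{\zeta\le\zeta_0\}.\tag{5.3}$$

**Step 4: the lower bound.** Run the Markov chain $(x_j)$ with kernel $\Pi$ from a point $x$ with $\zeta(x)\le\zeta_0$. Let $\tau$ be the first index with $\zeta(x_\tau)>\zeta_0$. Up to and including this index, $\zeta(x_j)\le-3$. Optional stopping and (5.3) give
$$\mathbb E\tau\le\frac{4|\zeta(x)|}{AT}.$$
By (5.2), $\vartheta^jp(x_j,0)$ is a nonnegative supermartingale. Let $c_2>0$ be the minimum of $p(0)$ on the compact band $\{\zeta_0\le\zeta\le-3\}$. Optional stopping and Jensen's inequality yield
$$p(x,0)\ge c_2\,\mathbb E\vartheta^\tau\ge c_2\,\vartheta^{\mathbb E\tau}\ge c_2e^{C_*\zeta(x)/A},\qquad C_*=\frac{4\ln(1/\vartheta)}T.$$
Insert this into the second term of (5.1). For $t<T$ and $\zeta(x)\le\zeta_0-2AT$, we obtain $p(x,t)\ge c_3e^{C_*\zeta(x)/A}$ with $c_3>0$. Since $v\ge\lambda p$ and $e^\zeta\ge z/2$, this proves (3.4). We enlarge $A_0$ so that $A_0>C_*$.

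**Step 5: consequences.** The bounds on the exponent of $v(t)$ follow from (3.2) and (3.4). If $m(t)$ is bounded in $C^\alpha$ uniformly in $t$, with $\alpha\le1$, then the Feynman–Kac formula gives $\psi(0)\in C^\alpha$. Hence $\alpha\le C_*/A$, which completes assertion 1.

For assertion 2, we may assume $C_*/A<\alpha<1$. Put $z_i=2\pi2^{-i}$ and $w_i=v(0,z_i,0)$. An approximant with mesh $z_i$ is affine on $\{0\}\times[0,z_i]$. An error $O(z_i^\alpha)$ would therefore imply $w_{i+1}\le w_i/2+Cz_i^\alpha$. Since $2^{\alpha-1}<1$, this recursion gives $w_i=O(z_i^\alpha)$, contradicting (3.4). ∎

## 6. Conclusion

Linear solvability gives a comparison principle for games with nondecreasing local couplings. Under Assumptions 2.1 and 2.2, this replaces ellipticity and controllability and yields a unique Hölder equilibrium. On the torus, it also yields an explicit scheme with a maximum-norm error bound that is uniform in the iteration number. The cellular flow shows that a general analysis of underactuated games cannot assume classical solutions.

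Our constants deteriorate as $\lambda\to0$ or $T\to\infty$, and we claim no uniformity in these limits. We also do not know whether the condition $\omega_g<\infty$, which is used only to construct the barriers, can be removed.

## Appendix

### Proof of Theorem 3.2

If condition 2 holds, then (3.1) is an LS-MFG with constant coefficients. A classical solution has $m>0$ and defines a solution of (2.5). Theorem 3.1 then gives condition 1.

Conversely, assume condition 1. Fix $p$ and put $S=\nabla^2H(p)$. System (3.1) has a spatially constant solution with $m=1$ and $v(T)=0$. After a Galilean change of variables that removes the constant drift, its linearization is
$$-\partial_tu-\operatorname{Tr}\{\nu\partial_{xx}u\}=g'(1)\mu,\qquad\partial_t\mu-\operatorname{Tr}\{\nu\partial_{xx}\mu\}=\operatorname{Tr}\{S\partial_{xx}u\},$$
with $u(T)=\phi$ and $\mu(0)=0$.

For $\xi\in\mathbb Z^n\setminus\{0\}$, put
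$$\alpha=\xi^\top\nu\xi,\qquad\beta=g'(1)\,\xi^\top S\xi,\qquad\omega=\sqrt{\alpha^2+\beta}.$$
The Fourier coefficient of $u$ solves $\hat u''=\omega^2\hat u$ with $\hat u'(0)=\alpha\hat u(0)$. It is thus a multiple of $\omega\cosh\omega t+\alpha\sinh\omega t$, and
$$\hat u'(T)=(\alpha+r(\xi))\hat\phi(\xi),\qquad r(\xi)=\frac{\beta\tanh\omega T}{\omega+\alpha\tanh\omega T}.$$
The zero mode is constant in time, and we put $r(0)=0$. The function $r$ is bounded, and $r(\xi)-\beta/(2\alpha)\to0$ as $|\xi|\to\infty$.

In parabolic Hölder spaces, the linearized operator differs from an invertible triangular one by the compact term $g'(1)\mu$. It is injective by the Fourier calculation, and hence invertible. The implicit function theorem gives classical solutions of (3.1) with $v(T)=\epsilon\phi$, for smooth $\phi$ and small $\epsilon$. Their derivative at $\epsilon=0$ is $(u,\mu)$.

Condition 1 therefore implies $u\ge0$ whenever $\phi\ge0$. If also $\phi(0)=0$, then $\partial_tu(0,T)\le0$. Thus the distribution
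$$\mathcal T(\phi)=-\sum_\xi r(\xi)\hat\phi(\xi)$$
is nonnegative on every smooth $\phi\ge0$ with $\phi(0)=0$ and $\partial_{xx}\phi(0)=0$. In particular, it restricts to a positive measure $\tau$ on $\mathbb T^n\setminus\{0\}$.

Let $F_N$ be the product Fejér kernel, normalized by $F_N(0)=1$. Its Fourier coefficients are nonnegative and sum to one. Also $0\le F_N\le1$, and $F_N\to0$ away from the origin. For a smooth cutoff $0\le\chi\le1$ vanishing near the origin, positivity gives
$$\int\chi(1-F_N)^2\,\mathrm d\tau\le\mathcal T\big((1-F_N)^2\big)\le4\sup r.$$
Hence $\tau$ is finite. The distribution $\mathcal T-\tau$ is supported at the origin and has bounded Fourier coefficients. It therefore equals $\tau_0\delta_0$ for some constant $\tau_0$.

Fix $\xi\neq0$. For all $j$ and $N$,
$$\Big|\sum_{\xi'}r(j\xi+\xi')\hat F_N(\xi')+\tau_0\Big|=\big|\mathcal T(e^{\mathrm ij\xi\cdot x}F_N)-\tau_0\big|\le\int F_N\,\mathrm d\tau.$$
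Letting $j\to\infty$ and then $N\to\infty$ gives $\beta(\xi)/(2\alpha(\xi))=-\tau_0$. Since $\xi$ was arbitrary, $\nabla^2H(p)=s(p)\nu$ for a positive scalar $s(p)$.

Finally, symmetry of the third derivatives of $H$ gives $\nu_{ij}\partial_ks=\nu_{ik}\partial_js$. Multiplying by $(\nu^{-1})_{ij}$ and summing over $i,j$ yields $n\,\partial_ks=\partial_ks$. Since $n\ge2$, the function $s$ is constant, and condition 2 holds with $\lambda=2/s$. ∎
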